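\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\E{{\mathrm E}}
\def\P{{\mathrm P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\title{Nearest-Neighbor Radii under Dependent Sampling:\\ A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance from a query point to its $k$th nearest neighbor sets the resolution of many local learning methods. Gao, Hou, and Lin recently proved that, for $n$ geometrically strong mixing observations with local dimension $s$, the $p$th moment of this distance has order $(k/n)^{p/s}$ when $k\gtrsim\log n$. Their proof rests on a Bernstein inequality for mixing sequences. We give a half-page proof that uses only the definition of strong mixing, the pigeonhole principle, and Markov's inequality. It has explicit constants and works at every sample size. A variant recovers their tail bound and their almost sure convergence theorem, and an example shows that the logarithmic threshold on $k$ is necessary.
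\end{abstract}

\section{Introduction}\label{sec:intro}

A nearest-neighbor (NN) method predicts at a point $x$ from the $k$ closest of $n$ observations. Its bias is governed by the distance $R_{n,k}(x)$ from $x$ to the farthest of these neighbors. If the observations are independent and a ball of radius $r$ around $x$ has mass of order $r^s$, this distance has order $(k/n)^{1/s}$ \cite{biau2015,gyorfi2002}.

Gao, Hou, and Lin \cite{ghl2026} extended this fact to dependent data. Their main result is that, under geometric $\alpha$-mixing,
\begin{equation}\label{eq:main}
\E[R_{n,k}(x)^p]\asymp (k/n)^{p/s}\qquad\text{for every }p>0,\text{ provided }k\gtrsim\log n.
\end{equation}
The difficulty lies in the upper bound. To prove it, they cut the sample into blocks of logarithmic length, discard every second block, and estimate the variances and mixing coefficients of the remaining block counts. They then apply the Bernstein inequality of Rio \cite{rio1995} and Liebscher \cite{liebscher1996} and sum the resulting tail bound over dyadic shells. This shows that a count of observations in a ball concentrates, which is more than \eqref{eq:main} asks for. We therefore consider the following question:
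\begin{center}
\emph{Does the moment bound need a concentration inequality at all?}
\end{center}

It does not. Deal the observations, like cards, into $2k$ hands. If $R_{n,k}(x)>r$, then the ball $B(x,r)$ holds fewer than $k$ observations, so at least half of the hands miss it entirely. By Markov's inequality, this has probability at most twice the largest probability that a given hand misses the ball. The members of a hand are $2k$ steps apart, so the definition of mixing bounds that last probability directly. Writing $p_r$ for the mass of the ball, we get
\[
\P\big(R_{n,k}(x)>r\big)\le 2\exp\Big(-\frac{np_r}{4k}\Big)+\frac nk\,\alpha_{2k},
\]
and one integration in $r$ gives the upper bound in \eqref{eq:main}. The argument is short because the number $2k$ serves both as the number of pigeonholes and as the spacing between observations.

\paragraph*{Our contributions.}
\begin{enumerate}
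\item We give a \emph{self-contained proof of the main theorem} \eqref{eq:main}. It needs no Bernstein inequality, covariance inequality, coupling, or variance estimate. The whole proof of the upper bound consists of Lemma~\ref{lem:empty} and Appendix~\ref{pf:moment}.
\item By allowing each hand a few points in the ball, we also recover the \emph{tail bound} and the \emph{almost sure convergence} of \cite{ghl2026} under their original assumptions.
\item We show that the \emph{logarithmic threshold is necessary}, a point left open in \cite{ghl2026}.
\end{enumerate}

\subsection{Related work}

\paragraph*{Nearest-neighbor radii.}
Theorems~\ref{thm:as}--\ref{thm:exact} below are due to Gao, Hou, and Lin \cite{ghl2026}, up to explicit constants and slightly wider ranges of $n$ and $k$. We keep their numbering and notation, and we know of no earlier proof other than theirs. Their proof of the lower bound is already elementary, and we repeat it for completeness. For independent data, splitting the sample into about $k$ groups to reduce the $k$th neighbor to the first is a classical device; see the proof of \cite[Theorem~6.2]{gyorfi2002} and \cite[Chapter~2]{biau2015}. That device is the closest precedent for our argument.

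\paragraph*{Spaced subsequences of dependent data.}
Splitting a dependent sequence into arithmetic progressions goes back at least to Hoeffding \cite{hoeffding1963}, and it underlies the Bernstein inequalities of \cite{modha1996,hang2017}. Approximately factorizing the probability that well-separated events all fail is standard in extreme value theory \cite{loynes1965}; see \cite{dmr2019,panraksa2026} for related Borel--Cantelli results under mixing. The recursion in Lemma~\ref{lem:few} replaces one indicator at a time by an independent one, in the manner of Chazottes and Collet \cite[Section~2]{chazottes2013}. Our observation is that a single partition can carry out both the nearest-neighbor splitting and the decoupling.

\section{Setup}\label{sec:setup}

Let $[X_{n,i}:1\le i\le n,\ n\ge1]$ be random vectors in $\R^d$ on one probability space, each with law $\mu$. Stationarity is not assumed. We fix $x\in\R^d$, write $B(x,r)$ for the closed ball, and put $p_r:=\mu(B(x,r))$.

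\paragraph*{Strong mixing.}
For $m\ge1$, let $\alpha_m$ be the supremum of $|\P(E\cap H)-\P(E)\P(H)|$ over all $n$, all $1\le i\le n-m$, and all events $E\in\sigma(X_{n,1},\dots,X_{n,i})$ and $H\in\sigma(X_{n,i+m},\dots,X_{n,n})$. Our upper bounds use only one instance of this definition:
\begin{equation}\label{eq:mix}
\P\big(E\cap\{X_{n,i}\notin B(x,r)\}\big)\le(1-p_r)\P(E)+\alpha_b
\qquad\text{for }E\in\sigma(X_{n,l}:l\le i-b).
\end{equation}
When $i\le b$, the $\sigma$-field is trivial and \eqref{eq:mix} still holds.

\paragraph*{Radii and hits.}
For $1\le k\le n$, the radius $R_{n,k}(x)$ is the $k$th smallest of the numbers $\|X_{n,i}-x\|$, $1\le i\le n$. Given $n$ and $r$, call an index $i$ a \emph{hit} if $X_{n,i}\in B(x,r)$. Then $R_{n,k}(x)>r$ exactly when there are fewer than $k$ hits.

\paragraph*{Support.}
Let $r_x$ be the distance from $x$ to ${\rm supp}(\mu)$. Then $p_r>0$ for all $r>r_x$. Almost surely every observation lies in ${\rm supp}(\mu)$, and so $R_{n,k}(x)\ge r_x$.

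\section{Main results}\label{sec:main}

The main theorem is Theorem~\ref{thm:exact}, whose substance is the upper bound in Theorem~\ref{thm:moment}. Our proof of it uses neither Theorem~\ref{thm:as} nor Theorem~\ref{thm:tail}. All proofs are in Appendix~\ref{sec:proof}.

\subsection{Almost sure convergence}

The limit of the radius can be identified without any condition on $\mu$.

\begin{theorem}\label{thm:as}
Suppose that $\alpha_m=O(m^{-\gamma})$ with $\gamma>1$, and let $k=k_n=o(n)$. Then $R_{n,k}(x)\to r_x$ almost surely.
\end{theorem}

\subsection{Assumptions for the moment bounds}

For rates we use the four assumptions of \cite{ghl2026}, in which $\gamma,s,r_0,c_-,c_+,D$ are positive constants.

\begin{assumption}[Geometric mixing]\label{ass:geom}
For every $m\ge1$, $\alpha_m\le e^{-\gamma m}$.
\end{assumption}

\begin{assumption}[Lower mass]\label{ass:lower}
For every $r\in(0,r_0]$, $p_r\ge c_-r^s$.
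\end{assumption}

\begin{assumption}[Upper mass]\label{ass:upper}
For every $r\in(0,r_0]$, $p_r\le c_+r^s$.
\end{assumption}

\begin{assumption}[Compact support]\label{ass:compact}
The diameter of ${\rm supp}(\mu)$ is at most $D$.
\end{assumption}

The non-asymptotic upper bounds of \cite{ghl2026} are stated for sufficiently large $n$ and $K_0\log n\le k\le\kappa n$, where $\kappa<c_-r_0^s/8\le1/8$. Each statement below covers that range.

\subsection{Non-asymptotic upper bounds}

\begin{theorem}[Tail bound]\label{thm:tail}
Let Assumptions~\ref{ass:geom} and~\ref{ass:lower} hold. Given $A>0$, put $K_A:=(A+1)/\gamma$, $c_A:=1/(2K_A+2)$, and $r_*:=(8k/(c_-n))^{1/s}$. If $n\ge3$ and $K_A\log n\le k\le n$, then for each $j\ge0$ with $2^jr_*\le r_0$,
\[
\P\big(R_{n,k}(x)>2^jr_*\big)\le2\exp\Big(-c_A2^{js}\frac{k}{\log n}\Big)+2n^{-A}.
\]
\end{theorem}

\begin{theorem}[Moment upper bound]\label{thm:moment}
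Let Assumptions~\ref{ass:geom}, \ref{ass:lower}, and~\ref{ass:compact} hold. Given $p>0$, put
\[
K_0:=\frac{1+p/s}{2\gamma},\qquad
C_{p,s}:=\max\Big\{1,\frac D{r_0}\Big\}^p\Big[2\,\Gamma\Big(1+\frac ps\Big)\Big(\frac4{c_-}\Big)^{p/s}+r_0^p\Big].
\]
Then $\E[R_{n,k}(x)^p]\le C_{p,s}(k/n)^{p/s}$ for all $1\le k\le n$ with $k\ge K_0\log(n/k)$. In particular, the bound holds when $k\ge K_0\log n$.
\end{theorem}

As in \cite{ghl2026}, a finite moment of order $q>p$ can replace compact support; see Proposition~\ref{prop:noncompact}.

\subsection{Matching lower bound}

\begin{theorem}[Moment lower bound]\label{thm:lower}
Let Assumption~\ref{ass:upper} hold. For all $p>0$ and $1\le k\le n$,
\[
\E[R_{n,k}(x)^p]\ge\frac12\min\Big\{r_0,\Big(\frac k{2c_+n}\Big)^{1/s}\Big\}^p.
\]
\end{theorem}

\begin{theorem}[Exact order]\label{thm:exact}
Let Assumptions~\ref{ass:geom}--\ref{ass:compact} hold. Given $p>0$, take $K_0$ and $C_{p,s}$ from Theorem~\ref{thm:moment}, and put $c_{p,s}:=\frac12\min\{r_0,(2c_+)^{-1/s}\}^p$. For all $1\le k\le n$ with $k\ge K_0\log(n/k)$,
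\[
c_{p,s}(k/n)^{p/s}\le\E[R_{n,k}(x)^p]\le C_{p,s}(k/n)^{p/s}.
\]
\end{theorem}

\section{Discussion and limitations}\label{sec:discussion}

\paragraph*{The threshold on $k$.}
The proof of Theorem~\ref{thm:moment} uses the mixing rate and the threshold only to ensure that $\alpha_{2k}\le(k/n)^{1+p/s}$. It therefore also applies to slower mixing. For example, if $\alpha_m=O(m^{-\gamma})$ with $\gamma>0$, the moment is $O((k/n)^{p/s})$ once $k\ge n^{(s+p)/(s+p+\gamma s)}$. Under geometric mixing the order $\log n$ cannot be lowered: Proposition~\ref{prop:threshold} gives a stationary sequence for which \eqref{eq:main} fails whenever $k=o(\log n)$.

\paragraph*{Scope.}
The argument bounds only the probability that a ball holds too few observations. That suffices for upper bounds on radii, but it does not replace a Bernstein inequality in the variance analysis of an estimator. The query point is fixed throughout, and the constants are not optimized.

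\appendix

\section{Proofs}\label{sec:proof}

We abbreviate $R:=R_{n,k}(x)$ and $R\wedge r_0:=\min\{R,r_0\}$. For an integer $1\le b\le n$, the $b$ \emph{hands} are the disjoint subsets
\[
\{u,\,u+b,\,\dots,\,u+(m-1)b\},\qquad u=1,\dots,b,
\]
of $\{1,\dots,n\}$, where $m:=\lfloor n/b\rfloor$. Note that $n/(2b)\le m\le n/b$.

The first lemma is the only one needed for the main theorem.

\begin{lemma}[Hands with no hit]\label{lem:empty}
For all $1\le k\le n$ and $r>0$,
\[
\P(R>r)\le2\exp\Big(-\frac{np_r}{4k}\Big)+\frac nk\,\alpha_{2k}.
\]
\end{lemma}

\begin{proof}
If $2k>n$, the right side exceeds $2e^{-1/2}>1$. Otherwise, take $b=2k$ hands. Fix one, and let $q_i$ be the probability that its first $i$ members include no hit. Then $q_0=1$, and \eqref{eq:mix} gives $q_i\le(1-p_r)q_{i-1}+\alpha_{2k}$. Hence the hand has no hit with probability
\[
q_m\le(1-p_r)^m+m\alpha_{2k}.
\]
If $R>r$, there are fewer than $k$ hits, so at least $k$ of the $2k$ hands have none. Markov's inequality for the number of such hands gives
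\[
\P(R>r)\le\frac{2k}{k}\big[(1-p_r)^m+m\alpha_{2k}\big].
\]
Now use $1-p_r\le e^{-p_r}$ and $n/(4k)\le m\le n/(2k)$.
\end{proof}

For Theorems~\ref{thm:as} and~\ref{thm:tail}, we run the same argument with an arbitrary number of hands.

\begin{lemma}[Hands with few hits]\label{lem:few}
For all $k,b\in\{1,\dots,n\}$ and $r>0$,
\[
\P(R>r)\le2\exp\Big(-\frac{np_r-6k}{4b}\Big)+\frac{2n}b\,\alpha_b.
\]
\end{lemma}

\begin{proof}
Fix one of the $b$ hands, and let $S_i$ count the hits among its first $i$ members. We claim that
\begin{equation}\label{eq:few}
\P(S_i\le t)\le2^t(1-p_r/2)^i+i\alpha_b\qquad\text{for all }t\in\mathbb Z\text{ and }0\le i\le m.
\end{equation}
For $i=0$ this reads $\mathbf 1\{t\ge0\}\le2^t$. For $i\ge1$, the event $S_i\le t$ means that either $S_{i-1}\le t-1$, or $S_{i-1}=t$ and the $i$th member is not a hit. By \eqref{eq:mix},
\begin{align*}
\P(S_i\le t)&\le\P(S_{i-1}\le t-1)+(1-p_r)\P(S_{i-1}=t)+\alpha_b\\
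&=p_r\P(S_{i-1}\le t-1)+(1-p_r)\P(S_{i-1}\le t)+\alpha_b.
\end{align*}
Since $p_r2^{t-1}+(1-p_r)2^t=2^t(1-p_r/2)$, induction proves \eqref{eq:few}.

If $R>r$, there are fewer than $k$ hits, so at least $b/2$ hands have at most $\lfloor2k/b\rfloor$ hits each. Markov's inequality and \eqref{eq:few} give
\[
\P(R>r)\le2\big[4^{k/b}e^{-mp_r/2}+m\alpha_b\big].
\]
Now use $4\le e^{3/2}$ and $n/(2b)\le m\le n/b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:as}}

\begin{proof}
Fix $r>r_x$, so that $p_r>0$. Choose $\eta$ with $2/(1+\gamma)<\eta<1$, and let $b=\lceil n^\eta\rceil\le2n^\eta$. For large $n$ we have $6k\le np_r/2$, and Lemma~\ref{lem:few} gives
\[
\P(R>r)\le2\exp\big(-p_rn^{1-\eta}/16\big)+O\big(n^{1-\eta(1+\gamma)}\big).
\]
Both terms are summable in $n$. The Borel--Cantelli lemma shows that $\limsup_nR_{n,k}(x)\le r$ almost surely. Let $r$ decrease to $r_x$ along a sequence, and recall that $R_{n,k}(x)\ge r_x$ almost surely.
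\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

\begin{proof}
Apply Lemma~\ref{lem:few} with $r=2^jr_*$ and $b=\lceil K_A\log n\rceil\le k$. By Assumption~\ref{ass:lower}, $np_r\ge8\cdot2^{js}k$. Also $b\le(K_A+1)\log n$, so
\[
\frac{np_r-6k}{4b}\ge\frac{2^{js}k}{2b}\ge c_A2^{js}\frac k{\log n}.
\]
By Assumption~\ref{ass:geom}, $\alpha_b\le n^{-A-1}$, so the remainder is at most $2n^{-A}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}\label{pf:moment}

\begin{proof}
The condition on $k$ gives $\alpha_{2k}\le e^{-2\gamma k}\le(k/n)^{1+p/s}$. By Lemma~\ref{lem:empty} and Assumption~\ref{ass:lower},
\begin{align}
\E[(R\wedge r_0)^p]=\int_0^{r_0}pr^{p-1}\P(R>r)\,dr
&\le2\int_0^\infty pr^{p-1}e^{-c_-nr^s/(4k)}\,dr+r_0^p\Big(\frac kn\Big)^{p/s}\notag\\
&=\Big[2\,\Gamma\Big(1+\frac ps\Big)\Big(\frac4{c_-}\Big)^{p/s}+r_0^p\Big]\Big(\frac kn\Big)^{p/s}.\label{eq:trunc}
\end{align}
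Assumption~\ref{ass:lower} places $x$ in ${\rm supp}(\mu)$, so $R\le D$ almost surely. Therefore $R\le\max\{1,D/r_0\}\,(R\wedge r_0)$, and the theorem follows from \eqref{eq:trunc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We follow \cite{ghl2026}. At the radius $r=\min\{r_0,(k/(2c_+n))^{1/s}\}$, the expected number of hits is $np_r\le k/2$. By Markov's inequality, $\P(R\le r)\le1/2$. Hence $\E[R^p]\ge r^p/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
The upper bound is Theorem~\ref{thm:moment}. The lower bound follows from Theorem~\ref{thm:lower}, because $r_0\ge r_0(k/n)^{1/s}$.
\end{proof}

\section{Complements}

Neither result in this appendix is used above.

\subsection{Unbounded support}

The moment bound for unbounded support in \cite{ghl2026} also follows from \eqref{eq:trunc}. As in that paper, H\"older's inequality handles large radii.

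\begin{proposition}[Moments under a marginal moment condition]\label{prop:noncompact}
Let Assumptions~\ref{ass:geom} and~\ref{ass:lower} hold. Suppose that $M_q:=\E\|X_{n,1}-x\|^q<\infty$, where $q>p>0$, and put $a:=pq/(q-p)$. If
\[
\frac{1+a/s}{2\gamma}\log(n/k)\le k\le n/2,
\]
then $\E[R_{n,k}(x)^p]\le C'(k/n)^{p/s}$, where $C'$ depends only on $(p,q,s,c_-,r_0,M_q)$.
\end{proposition}

\begin{proof}
At least $n-k+1\ge n/2$ observations lie at distance $R$ or more from $x$. Thus $R^q\le(2/n)\sum_i\|X_{n,i}-x\|^q$, and $\E[R^q]\le2M_q$. Write $R=(R\wedge r_0)\max\{1,R/r_0\}$. Since $p/a+p/q=1$, H\"older's inequality gives
\[
\E[R^p]\le\big(\E[(R\wedge r_0)^a]\big)^{p/a}\big(1+2M_q/r_0^q\big)^{p/q}.
\]
Now apply \eqref{eq:trunc}, whose proof did not use Assumption~\ref{ass:compact}, with $a$ in place of $p$.
\end{proof}

\subsection{Necessity of the logarithmic threshold}

The example below is a variant of the moving-extreme sequences of extreme value theory. A small value $u$ persists for about $\log(1/u)$ steps. Small values are rare enough that geometric mixing survives.

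\begin{proposition}[Failure below the threshold]\label{prop:threshold}
For all $\gamma,s>0$ there is a stationary sequence $[X_i]$ in $[0,1]$ such that the array $X_{n,i}=X_i$ satisfies Assumptions~\ref{ass:geom}--\ref{ass:compact} at $x=0$ with $c_-=c_+=r_0=D=1$, and
\[
\E[R_{n,k}(0)^p]\ge\frac12\Big(\frac{\log n}{8(\gamma+1)n}\Big)^{p/s}
\]
for all large $n$, all $1\le k\le n$, and all $p>0$.
\end{proposition}

\begin{proof}
\emph{Step 1 (construction).} Let $\theta=\gamma+1$, let $[U_l]_{l\in\mathbb Z}$ be independent and uniform on $[0,1]$, and define
\[
V_i:=\min\{U_l:\ l\le i,\ U_l\le e^{-\theta(i-l)}\}.
\]
The set contains $U_i$, and it is almost surely finite by the Borel--Cantelli lemma. So $V_i$ equals one of countably many atomless variables, and its distribution function $F$ is continuous. Put $X_i:=F(V_i)^{1/s}$. Then $p_r=r^s$ for $0<r\le1$.

\emph{Step 2 (mixing).} Fix $i$ and $m\ge1$. For $j\ge i+m$, define $V_j'$ like $V_j$, but using only indices $l>i$. The family $[V_j']$ is independent of $X_1,\dots,X_i$. It coincides with $[V_j]_{j\ge i+m}$ unless $U_l\le e^{-\theta(i+m-l)}$ for some $l\le i$, which has probability at most $e^{-\theta m}/(1-e^{-\theta})\le e^{-\gamma m}$. Let $E$ and $H$ be events as in the definition of $\alpha_m$, and obtain $H'$ from $H$ by substituting $V'$ for $V$. Then
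\[
|\P(E\cap H)-\P(E)\P(H)|=\big|\E[(\mathbf 1_E-\P(E))(\mathbf 1_H-\mathbf 1_{H'})]\big|\le\P(H\triangle H')\le e^{-\gamma m}.
\]

\emph{Step 3 (the radius).} Let $u=1/(4n)$ and $L=\lfloor\theta^{-1}\log(4n)\rfloor+1$. Then $Lu\le1$ and $u\le e^{-\theta(L-1)}$. If any of $U_{2-L},\dots,U_1$ is at most $u$, then $V_1\le u$. Hence
\[
F(u)\ge1-(1-u)^L\ge\frac{Lu}2\ge\frac{\log n}{8\theta n}.
\]
On the other hand, suppose that $V_i\le u$ for some $1\le i\le n$, with the minimum attained at the index $l$. Either $2\le l\le n$ and $U_l\le u$, or $l\le1$. In the second case $U_l$ also enters the minimum defining $V_1$, so $V_1\le u$. Therefore
\[
\P\Big(\min_{1\le i\le n}V_i\le u\Big)\le nu+F(u)\le\frac12
\]
for large $n$, because $F(u)\to0$. With probability at least $1/2$, all of $X_1,\dots,X_n$ are thus at least $F(u)^{1/s}$, and so is $R_{n,k}(0)$.
\end{proof}

\end{document}
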